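# Sample Complexity of Binary Causal Structure Learning with Observed Exogenous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples can be saved by knowing the exogenous variables of a discrete structural causal model. The EEMBI algorithm of Dong and Gao estimates these variables and uses them to select parents. We ask what any method can achieve when they are supplied exactly.

Consider a binary target, a binary candidate parent, a conditioning variable with $M$ states, and an exogenous variable with $K\ge3$ states that is independent of the candidate and the conditioning variable. Deciding with constant error whether the candidate is irrelevant or has conditional dependence at least a small $\varepsilon$ takes

$$\Theta\left(\min\left\{N_0,\ \frac{\min\{\sqrt{KM},\,M^{7/8}\}+M^{1/2}K^{1/3}+M^{1/4}K^{1/2}}{\varepsilon}\right\}\right)$$

samples, where $N_0$ is the cost without the exogenous variable.

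We also give tight rates for whole binary networks with $n$ nodes, bounded in-degree, conditional probabilities in $[1/4,3/4]$ and a faithfulness margin $\varepsilon$. Exact exogenous variables reduce the cost of finding the equivalence class by a factor of order at most $1/\varepsilon$, and by only a constant factor once $K\ge\varepsilon^{-2}\ln n$. Estimates that are wrong with probability $\varepsilon$ can lose the whole saving.

## 1 Introduction

Causal structure learning recovers a directed acyclic graph (DAG), or its equivalence class, from samples. Constraint-based methods such as PC (Spirtes et al., 2000) use conditional independence tests. Functional methods such as LiNGAM (Shimizu et al., 2006) use the structural equations and their independent noise terms, which are called exogenous variables.

The cost of these methods has been studied in several forms. Franquesa Monés et al. (2026) bound the number of independence tests. Gao et al. (2022) and Oh et al. (2026) bound the number of samples for linear models. Canonne et al. (2018) find the optimal sample size for testing two binary variables given a discrete third, and Wadhwa and Dong (2021) apply such tests to causal discovery. In all of these works the exogenous variables are hidden.

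Dong and Gao (2023) combine the two approaches. Their algorithm EEMBI generates exogenous variables by independent component analysis (ICA), matches them with the observed nodes, and reads the parents of each node from the Markov blanket of its exogenous variable. They expect that knowing these variables makes learning much more accurate, and they propose a better ICA step as a way to improve EEMBI.

We find the limit of this improvement by giving the learner the true exogenous variables. There are three results.

1. **One edge (Theorem 4).** We determine the sample complexity of testing one binary parent of a binary target, up to universal constants. The distributions of the conditioning variable and the exogenous variable are arbitrary and unknown.
2. **The whole graph (Theorem 11).** For positive, strongly faithful binary networks of bounded in-degree, we determine the sample complexity of the DAG and of its equivalence class. The matching step costs only a constant factor.
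3. **Inexact exogenous variables (Theorem 12).** In the same networks with $K\le\ln n$, the full saving survives an error rate that is a small multiple of $\varepsilon$. In the worst case it disappears at error rate $\varepsilon$.

Two earlier methods apply to the first problem. One ignores the exogenous variable and uses the $N_0$ samples of Canonne et al. The other treats it as an extra feature and waits for two samples with equal inputs and different outputs. This is the method of sample-based junta testing (Beretta et al., 2025), and here it uses $O(\sqrt{KM}/\varepsilon)$ samples.

The better of the two is not optimal. For $K=M^{3/2}$ and $\varepsilon\le M^{-3/4}$ it gives $M^{5/4}/\varepsilon$, whereas the true rate is $M/\varepsilon$. The gain comes from the independence of the exogenous variable and the parents. To our knowledge, no tight bounds were known when that variable is observed.

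Our lower bounds use three known ideas: random sign perturbations (Paninski, 2008), hiding rare symbols among more frequent ones (Batu et al., 2013; Diakonikolas and Kane, 2016), and matching three moments of $2\times2$ tables (Canonne et al., 2018). We make them work when the target is a deterministic function of observed quantities.

Section 2 gives the background, Section 3 treats one edge, Section 4 treats whole graphs, and Section 5 concludes. Proofs are in Appendix A.

**Notation:** We write $[K]=\{1,\dots,K\}$. Binary variables take values $\pm1$, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change between lines. A subscript $d$ allows dependence on the in-degree. Throughout, $0<\varepsilon\le\varepsilon_0$ for a small universal constant $\varepsilon_0$.

## 2 Preliminaries

### 2.1 Structural Causal Model

A structural causal model (SCM) on a DAG consists of equations $x_i=f_i(Pa_i,e_i)$. The exogenous variables $e_1,\dots,e_n$ are independent, and $Pa_i$ is the set of endogenous variables on which $f_i$ depends. The completed partially directed acyclic graph (CPDAG) represents the DAGs with the same skeleton and V-structures.

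For each node $x_i$, the intersection step of EEMBI uses samples of $e_i$ and of the endogenous variables to decide which candidates belong to $Pa_i$. We use none of the guarantees stated for its ICA step.

### 2.2 Conditional Independence Testing

**Definition 1.** For binary $s,y$ and $z\in[M]$, the *dependence* of $s$ and $y$ given $z$ is $D=\mathbb E\,|\mathrm{Cov}(s,y\mid z)|$.

The total variation distance to the conditionally independent laws lies between $D/10$ and $D/2$. For the upper bound, replace each conditional table by the product of its marginals. For the lower bound, an unnormalized table $P$ contributes $4|\det P|/\|P\|_1$ to $D$, and this function is 5-Lipschitz in $\ell_1$.

**Theorem 2** (Canonne et al., 2018). *For $0<\gamma\le1$, there is a test that distinguishes $D=0$ from $D\ge\gamma$, with error at most $1/20$, from $C_0N_0(M,\gamma)$ samples. Here $C_0$ is universal and*

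$$N_0(M,\gamma)=\frac{\sqrt M}{\gamma^2}+\min\left\{\frac{M^{7/8}}{\gamma},\frac{M^{6/7}}{\gamma^{8/7}}\right\}.$$

They also prove a matching lower bound, which we do not use.

### 2.3 Probabilistic Tools

The two error probabilities of any test between laws $P$ and $Q$ satisfy

$$\text{sum of errors}\ \ge\ \tfrac12\exp(-\mathrm{KL}(P\|Q))\tag{1}$$

(Tsybakov, 2009, Chapter 2).

We often specify a distribution by weights with total $Z$. *Poisson sampling at rate $\lambda$* lets each value occur an independent Poisson number of times, with mean $\lambda$ times its weight, and lists the occurrences in random order. This gives a Poisson$(\lambda Z)$ number of independent draws from the normalized weights. Chernoff's bound gives

$$\mathbb P(\mathrm{Poi}(\mu)<N)\le\exp(-N)\ \text{ for }\mu\ge4N,\qquad \mathbb P(\mathrm{Poi}(N)>2N)\le\exp(-N/3).\tag{2}$$

## 3 Testing One Edge with an Exogenous Variable

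This section studies a single decision of the intersection step. The target is $y$, the candidate is $s$, and the context $z$ contains all other parents of $y$.

**Definition 3.** An *instance* consists of a law for $(z,s)\in[M]\times\{\pm1\}$, an independent variable $e\in[K]$, and a binary function $y=f(z,s,e)$. It is *null* if $f$ does not depend on $s$, and *alternative* if $D\ge\varepsilon$. Let $N^*(M,K,\varepsilon)$ be the least number of independent samples of $(z,s,e,y)$ with which a test distinguishes all null instances from all alternative ones with error at most $1/3$.

The independence holds in any SCM in which $(z,s)$ contains no descendant of $y$. As in the intersection step, only the exogenous variable of the target is used.

**Theorem 4.** *For all $M\ge1$, $K\ge3$ and $\varepsilon\le\varepsilon_0$,*

$$N^*(M,K,\varepsilon)=\Theta\big(\min\{N_0(M,\varepsilon),\,F/\varepsilon\}\big),$$

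*where*

$$F=\min\{\sqrt{KM},M^{7/8}\}+M^{1/2}K^{1/3}+M^{1/4}K^{1/2}.$$

*Proof.* Appendix A derives this from Theorems 6, 8 and 9. ∎

The function $F$ has four regimes.

| Number of exogenous states | Order of $F$ |
|---|---|
| $K\le M^{3/4}$ | $M^{1/2}K^{1/2}$ |
| $M^{3/4}\le K\le M^{9/8}$ | $M^{7/8}$ |
| $M^{9/8}\le K\le M^{3/2}$ | $M^{1/2}K^{1/3}$ |
| $K\ge M^{3/2}$ | $M^{1/4}K^{1/2}$ |

### 3.1 Conflicts and Filtering

A *cell* is a value of $(z,e)$. Two samples *conflict* if they lie in the same cell and have different values of $y$. A conflict proves that $s$ is a parent. The next lemma shows when to expect one.

**Lemma 5.** *Let $E_1^\pm,\dots,E_J^\pm$ be disjoint events. Suppose the two probabilities in pair $j$ are, in some order, at least $\alpha_j$ and $\beta_j$, where $\alpha_j\le\beta_j$. The probability that $2N$ independent samples hit both events of no pair is at most*

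$$\exp(-N/3)+\exp\Big(-\tfrac16\sum_jN\alpha_j\min\{1,N\beta_j\}\Big).$$

*If $\sum_j\alpha_j\ge r$, the sum in the exponent is at least $\frac14\min\{Nr,(Nr)^2/J\}$.*

*Proof.* See Appendix A. ∎

If conflicts are unlikely, most of the dependence must come from cells of small probability. Discarding the other cells then removes noise and keeps the signal. Since $e$ is independent of $z$, we can estimate the probability of a cell from its two marginal counts, even if the cell itself never occurs.

> **Algorithm 1: Conflict and Filter**
>
> **Input:** $3N$ samples, $M$, $\varepsilon$.
>
> 1. If two samples conflict, return "parent".
> 2. Split the samples into three equal batches. Let $n_z$ count context $z$ in the first, and let $m_a$ count the value $e=a$ in the second.
> 3. Set $\mathcal U=\{(z,a):n_zm_a<10^4/\varepsilon\}$.
> 4. Keep the samples of the third batch whose cell is in $\mathcal U$. Let $m$ be their number.
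> 5. Find the least $\gamma\in(0,1]$ with $m\ge C_0(M^{7/8}/\gamma+\sqrt M/\gamma^2)$. If there is none, return "not a parent".
> 6. Apply the test of Theorem 2 with this $\gamma$ to the kept values of $(z,s,y)$.
>
> **Output:** "parent" if that test finds dependence, and "not a parent" otherwise.

**Theorem 6.** *If $N\ge CF/\varepsilon$, Algorithm 1 has error at most $1/3$ on every null or alternative instance.*

*Proof.* See Appendix A. ∎

### 3.2 Lower Bounds

We allow a general error probability here because Section 4 needs it.

**Definition 7.** An instance is *regular* if $(z,s)$ is uniform and both values of $y$ have probability at least $1/4$ given any $(z,s)$. A sample size is *$\delta$-sufficient* for two classes of instances if, for every choice of one prior on each class, some test with that many samples has average errors summing to at most $\delta$.

**Theorem 8.** *Let $\delta\le1/1000$, $L=\ln(1/\delta)$, $\Lambda=\max\{L,\sqrt{ML}\}$ and $k=K-2\ge1$. If $N$ is $\delta$-sufficient for the regular null and regular alternative instances, then:*

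1. *$N\varepsilon\ge L/2$;*
2. *$N\varepsilon\ge c\min\{\sqrt{\theta kML},\,\Lambda/\theta\}$ whenever $\max\{4\varepsilon,8L/(kM)\}\le\theta\le1/2$;*
3. *$N\varepsilon\ge c\min\{\sqrt{k\Lambda},\,\Lambda/\varepsilon\}$ if $k\ge128L$.*

*Proof.* See Appendix A. ∎

In part 2, the candidate matters in a fraction $\theta$ of a group of equally likely cells. A small $\theta$ forces the group to be more probable, which makes conflicts easier to find. A large $\theta$ makes filtering more effective. Balancing the two gives the cube root of $K$.

The first two rows of the table come from instances with non-uniform contexts.

**Theorem 9.** *For $M\ge1$ and $K\ge3$,*

$$N^*(M,K,\varepsilon)\ge c\min\left\{\frac{\sqrt{KM}}\varepsilon,\frac{M^{7/8}}\varepsilon,\frac{M^{6/7}}{\varepsilon^{8/7}}\right\}.$$

*Proof.* See Appendix A. ∎

## 4 Learning the Whole Graph

### 4.1 Exact Exogenous Variables

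We now observe all endogenous and exogenous variables. The causal order is unknown.

**Definition 10.** Let $\mathcal M$ be the class of SCMs with $n$ binary endogenous variables, in-degree at most $d$ and at most $K$ states per exogenous variable, such that:

1. every $\mathbb P(x_i=1\mid Pa_i)$ lies in $[1/4,3/4]$;
2. switching any parent of $x_i$ changes this probability by at least $\varepsilon$, for some values of the other parents.

Let $\mathcal F\subset\mathcal M$ consist of the strongly faithful models, meaning that $I(x_i;x_j\mid x_S)\ge\varepsilon^2/2$ whenever $|S|\le d$ and $S$ does not d-separate $x_i$ from $x_j$.

**Theorem 11.** *Fix $d\ge1$, and let $n\ge2000$, $K\ge3$ and $\varepsilon\le\varepsilon_0$. For success probability $2/3$, the minimax sample complexities are:*

1. *$\displaystyle\Theta_d\Big(\frac{\ln n+\sqrt{K\ln n}}{\varepsilon}\Big)$ for the DAG, on both $\mathcal M$ and $\mathcal F$;*
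2. *$\displaystyle\Theta_d\Big(\min\Big\{\frac{\ln n}{\varepsilon^2},\frac{\ln n+\sqrt{K\ln n}}{\varepsilon}\Big\}\Big)$ for the CPDAG on $\mathcal F$;*
3. *$\Theta_d(\varepsilon^{-2}\ln n)$ for the CPDAG on $\mathcal F$ when the exogenous variables are hidden.*

*In parts 1 and 2, the lower bounds hold even if the learner knows which exogenous variable belongs to each node. The upper bounds do not require this knowledge.*

*Proof.* See Appendix A. ∎

Thus a perfect generating step saves a factor of order $1/\varepsilon$ when $K\le\ln n$, and only a constant factor when $K\ge\varepsilon^{-2}\ln n$. The excluded case $K=2$ is special, since positivity then forces the exclusive-or equations studied by Inazumi et al. (2014).

For the upper bound, call a triple $(i,l,S)$ *consistent* if $x_i$ is a function of $(e_l,x_S)$ on the sample.

> **Algorithm 2: Matching and Parent Selection**
>
> **Input:** samples of the endogenous and exogenous variables, $d$.
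>
> 1. Set $\mathcal A=\emptyset$.
> 2. Consider the consistent triples with $i\notin\mathcal A$, $e_l$ not yet matched, $S\subset\mathcal A$ and $|S|\le d$. Choose one with smallest $|S|$.
> 3. Match $e_l$ with $x_i$, declare $S$ the parents of $x_i$, and add $i$ to $\mathcal A$.
> 4. Repeat from step 2 until $\mathcal A=[n]$.
>
> **Output:** the matching and the DAG.

### 4.2 Generated Exogenous Variables

A generating method makes errors, and these may depend on the data. Suppose the triples $(\mathbf x,\mathbf e,\mathbf e')$ are independent and identically distributed across samples, with $e_i'\in[K]$ and $\mathbb P(e_i'\ne e_i)\le\eta$ for every $i$. The joint law is otherwise arbitrary. The learner sees $(\mathbf x,\mathbf e')$.

**Theorem 12.** *Under the assumptions of Theorem 11:*

1. *If $\eta\le4^{-2d-1}\varepsilon$, then $C_d(K+\ln n)/\varepsilon$ samples suffice to recover the DAG on $\mathcal M$.*
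2. *If $\eta\ge\varepsilon$, then the CPDAG on $\mathcal F$ requires $c\,\varepsilon^{-2}\ln n$ samples in the worst case, and the DAG is not identifiable. This holds already for $K=3$.*

*Proof.* See Appendix A. ∎

## 5 Conclusion

Exact exogenous variables can reduce the cost of finding edges, and Theorems 4 and 11 give the size of the reduction up to constants. The lower bounds hold for every use of these variables, including any estimator of conditional mutual information in the intersection step. Theorem 12 shows that a guarantee on the error rate of a generator is useful in the worst case only if that rate is below the strength of the weakest edge.

Several questions remain. We have not optimized the dependence on $d$ in Theorem 11. We have shown part 1 of Theorem 12 to be tight only for $K=O(\ln n)$. Larger target alphabets and continuous variables are not treated.

## Appendix A. Proof

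### Proof of Lemma 5

Use a Poisson$(N)$ number of samples. By (2), this number exceeds $2N$ with probability at most $\exp(-N/3)$. The event counts are now independent.

Put $a=N\alpha_j$ and $b=N\beta_j$. Pair $j$ fails with probability at most $1-(1-\exp(-a))(1-\exp(-b))$. For $a\le2$, this is at most $1-a\min\{1,b\}/6$. For $a>2$, it is at most $2\exp(-a)\le\exp(-a/2)$. Multiplying over $j$ proves the first claim.

If the terms with $N\alpha_j\ge1$ sum to at least $Nr/2$, the second claim is immediate. Otherwise the remaining terms sum to at least $Nr/2$, and their squares sum to at least $(Nr)^2/(4J)$. ∎

### Proof of Theorem 6

Let $p_z$ and $\pi_a$ be the probabilities of context $z$ and of $e=a$. Put

$$v_z=\mathrm{Var}(s\mid z),\qquad b(z,a)=\tfrac12\big(f(z,1,a)-f(z,-1,a)\big),\qquad\omega(z,a)=p_zv_z\pi_a|b(z,a)|.$$

Let $\mathcal U$ be any set of cells, with probability $w>0$. Conditioning on $(z,e)\in\mathcal U$ preserves the law of $s$ given $z$, and the independence of $s$ and $e$ given $z$. The conditioned law therefore has dependence

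$$D_{\mathcal U}=\frac1w\sum_zp_zv_z\Big|\sum_{a:(z,a)\in\mathcal U}\pi_ab(z,a)\Big|.\tag{3}$$

On a null instance there are no conflicts and $D_{\mathcal U}=0$, so the error is at most $1/20$.

Now take an alternative instance. Applying (3) to all cells gives $\sum\omega\ge\varepsilon$. In a cell with $b\ne0$, seeing both values of $s$ produces a conflict. Lemma 5 applies to these cells with $\alpha=\omega(z,a)/4$ and $\beta=p_z\pi_a/2$. In particular, $N\varepsilon\ge C\sqrt{KM}$ suffices. By the definition of $F$, it remains to treat

$$N\varepsilon\ge C\big(M^{7/8}+M^{1/2}K^{1/3}+M^{1/4}K^{1/2}\big).\tag{4}$$

Set $\tau=10^4/(N^2\varepsilon)$ and $A=\sum_{z,a}\omega(z,a)\min\{1,p_z\pi_a/\tau\}$.

**Condition 1: $A\ge\varepsilon/40$.** The sum in Lemma 5 is at least

$$\frac{NA}{8}\min\{1,N\tau\}\ge\frac{\min\{N\varepsilon,10^4\}}{320}.$$

For large $C$, step 1 finds a conflict with probability at least $0.9$.

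**Condition 2: $A<\varepsilon/40$.** The counts $n_z$ and $m_a$ are independent, so Markov's inequality gives

$$\mathbb P((z,a)\notin\mathcal U)\le\min\{1,p_z\pi_a/\tau\}.$$

The expected $\omega$-weight outside $\mathcal U$ is thus at most $A$. With probability at least $19/20$, that weight is at most $\varepsilon/2$. Then $w\ge\varepsilon/2$, and (3) gives $D_{\mathcal U}\ge\varepsilon/(2w)$.

A cell of $\mathcal U$ satisfies $p_z\pi_a\le4\tau$, or $n_z<Np_z/2$, or $m_a<N\pi_a/2$. By Chebyshev's inequality, the last two events have probabilities at most $4/(Np_z)$ and $4/(N\pi_a)$. Hence $\mathbb Ew\le4MK\tau+4(M+K)/N$. With probability at least $19/20$,

$$w\le80\Big(\frac{10^4MK}{N^2\varepsilon}+\frac{M+K}{N}\Big).\tag{5}$$

Given $w\ge\varepsilon/2$, we also have $m\ge Nw/2$ except with probability $8/(N\varepsilon)$. Step 5 then chooses $\gamma\le\varepsilon/(2w)$, provided

$$N\varepsilon\ge8C_0M^{7/8}\qquad\text{and}\qquad N\varepsilon^2\ge16C_0\sqrt M\,w.$$

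By (5), the second condition holds when $(N\varepsilon)^3\ge CM^{3/2}K$ and $(N\varepsilon)^2\ge C(M^{3/2}+M^{1/2}K)$. All of these follow from (4) when its constant is large. The total error is at most $3/20+8/(N\varepsilon)<1/3$. ∎

### Proof of Theorem 8

We first record an inequality.

**Lemma 13.** *Let $\zeta_i$ be independent fair signs and let $0\le\theta_i\le1/2$. Put*

$$\ell=\tfrac12\prod_i(1+\theta_i\zeta_i)+\tfrac12\prod_i(1-\theta_i\zeta_i),\qquad S_1=\sum_i\theta_i^2,\qquad S_2=\sum_{i\ne j}\theta_i^2\theta_j^2.$$

*Then $\mathbb E[-\ln\ell]\le\min\{S_1,4S_2\}$.*

*Proof.* The arithmetic-geometric mean inequality gives $\ell\ge\prod_i(1-\theta_i^2)^{1/2}\ge\exp(-S_1)$. This proves the first bound. If $S_1\ge1/2$, then $S_2\ge S_1(S_1-1/4)\ge S_1/4$, which proves the second.

If $S_1<1/2$, then $\ell\ge1/2$, so $-\ln\ell\le(1-\ell)+(1-\ell)^2$. We have $\mathbb E\ell=1$, and orthogonality gives

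$$\mathbb E(\ell-1)^2=\sum_{|T|\ge2\text{ even}}\ \prod_{i\in T}\theta_i^2\le\tfrac12S_2\cosh S_1\le S_2.\qquad∎$$

**Part 1.** Let two values of $e$, each of probability $(1-\varepsilon)/2$, force $y=1$ and $y=-1$. On a third value, let $y=1$ under the null and $y=s$ under the alternative. The data agree unless the third value occurs. Thus $\delta\ge(1-\varepsilon)^N\ge\exp(-2N\varepsilon)$, which proves part 1. In particular, $N\ge L$.

**The construction for parts 2 and 3.** Let $(z,s)$ be uniform. Two values of $e$ have weight $1/2$ each and force $y=1$ and $y=-1$. The other $k$ values are *active*. Each active value is either a *carrier* of weight $u$ or a *decoy* of weight $u'$.

- For part 2, every active value is a carrier and $u=4\varepsilon/(\theta k)$.
- For part 3, the types are independent and fair, $u=32\varepsilon/k$, $u'=\min\{1/(4N),1/k\}$ and $\theta=1/2$.

The total weight lies in $[1,2]$, so all instances below are regular.

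Under the null prior, $y$ is constant on each active cell, and these constants are independent fair signs. For the alternative prior, also draw an independent fair sign $\sigma_z$ for each context. Make each carrier cell *sensitive* independently with probability $\theta$, and set $y=\sigma_zs$ on sensitive cells.

All sensitive cells of one context have the same sign. Hence $D\ge Ru/(2M)$, where $R$ is the number of sensitive cells. Chernoff's bound gives:

- in part 2, $R\ge\theta kM/2$ except with probability $\exp(-\theta kM/8)\le\delta$;
- in part 3, $R\ge kM/16$ except with probability $\exp(-k/16)+\exp(-kM/64)\le\delta$.

In both cases $D\ge\varepsilon$ except with probability $\delta$.

Apply $\delta$-sufficiency with the alternative prior conditioned on $D\ge\varepsilon$. Then return to the unconditioned prior, use Poisson sampling at rate $4N$, and run the test on the first $N$ samples. By (2) and $N\ge L$, its errors sum to at most $4\delta$.

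**The likelihood ratio.** Reveal the sequence of exogenous values, and the type of every value that occurs at least twice. This information has the same law under both priors. Given it, under the alternative, the observed active cells are sensitive independently. A cell with value $a$ has sensitivity probability $\theta_a$, equal to $\theta$ times the posterior probability that $a$ is a carrier. Independence holds because Poisson sampling leaves the types independent, and an observed value of unrevealed type occurs in only one observed cell.

Let $n_a$ count the occurrences of active value $a$. Define

$$V=\sum_an_a\theta_a^2,\qquad W=\frac1M\sum_an_a(n_a-1)\theta_a.$$

Condition also on the observed $(z,s)$, and take data generated under the null. For fixed $\sigma_z$, each observed active cell contributes one factor to the ratio of the alternative likelihood to the null likelihood:

- If both values of $s$ occur in the cell, the factor is $1-\theta_a$.
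- If only one occurs, the factor is $1+\theta_a\sigma_z\zeta$, where $\zeta=sy$.

Under the null, these signs $\zeta$ are independent and fair.

Now average over the contexts. Value $a$ has at most $\binom{n_a}2/M$ cells of the first kind in expectation, and $-\ln(1-\theta_a)\le2\theta_a$. These cells contribute at most $W$ to the divergence.

For cells of the second kind, average the likelihood over $\sigma_z$ and apply Lemma 13 in each context. The quantities $S_1$ sum to at most $V$. Two samples share a context with probability $1/M$, so the quantities $S_2$ have expected sum at most $V^2/M$. Given the revealed information, we obtain

$$\mathrm{KL}(\text{null}\,\|\,\text{alternative})\le W+\min\{V,4V^2/M\}.$$

With probability at least $1/2$, both $V\le4\mathbb EV$ and $W\le4\mathbb EW$. By (1),

$$4\delta\ge\tfrac14\exp\Big(-4\mathbb EW-\min\{4\mathbb EV,\,64(\mathbb EV)^2/M\}\Big).$$

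Since $L-\ln16\ge L/2$, it follows that

$$\mathbb EW\ge L/16\qquad\text{or}\qquad\mathbb EV\ge\Lambda/16.\tag{6}$$

**Part 2.** Here $\mathbb EV=16N\varepsilon\theta$ and $\mathbb EW=256(N\varepsilon)^2/(\theta kM)$. The claim follows from (6).

**Part 3.** Since $4Nu'\le1$, a value seen exactly once is a carrier with posterior probability

$$q=\frac{u\exp(-4Nu)}{u\exp(-4Nu)+u'\exp(-4Nu')}\le\frac{3u}{u'}.$$

The expected number of carriers seen once is at most $2Nku$. Values seen once therefore contribute at most $(q/4)\cdot2Nku$ to $\mathbb EV$. Repeated carriers contribute at most $(k/8)(4Nu)^2$, and repeated decoys contribute nothing. Using $1/u'\le4N+k$, we get

$$\mathbb EV\le C\Big(\frac{(N\varepsilon)^2}{k}+N\varepsilon^2\Big),\qquad \mathbb EW=\frac{k(4Nu)^2}{4M}\le\frac{C(N\varepsilon)^2}{kM}.$$

Now (6) and $ML\ge\Lambda$ prove the claim. ∎

### Proof of Theorem 9

By repetition and majority vote, some $N\le CN^*$ admits a test with both errors at most $1/2000$. Part 1 of Theorem 8 gives $N\ge3/\varepsilon$. This settles bounded $M$, so assume $M$ is large.

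For $t\in\{0,\pm1,\pm2\}$, define the table

$$P_t(s,y)=\tfrac14\big(1+t(s+y)/8+sy/64\big).$$

Its covariance is $(1-t^2)/64$. For $t=\pm1$ it is a product table with entries at least $1/8$. Let $\nu_0$ be uniform on $\{\pm1\}$. Let $\nu_1$ give mass $3/4$ to $0$ and mass $1/8$ to each of $\pm2$. These laws have the same first three moments.

Put $\alpha=\min\{1/2,N/M\}$ and $C_2=256\cdot102$. One context has weight 1 and parameter $t_z=1$. Under hypothesis $h\in\{0,1\}$, each other context is independently:

- *heavy* with probability $\alpha$, with weight $1/N$ and $t_z\sim\nu_0$;
- *light* otherwise, with weight $C_2\varepsilon/M$ and $t_z\sim\nu_h$.

Given $z$, let $s$ have its marginal law under $P_{t_z}$. Let $e$ be uniform on $[K]$. Draw independent uniform numbers $\xi_{z,a}\in[0,1]$, and set

$$f(z,s,a)=1\iff\xi_{z,a}\le P_{t_z}(y=1\mid s).$$

For $h=0$, every instance is null.

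For $h=1$, the covariance in a light context has mean $(1-t_z^2)/64$ given $t_z$, so its absolute value has mean at least $1/64$. These absolute values are independent and lie in $[0,1]$. For large $M$, their sum over light contexts is at least $M/256$ with probability $0.99$. The heavy contexts have expected total weight at most 1. Taking $\varepsilon_0\le1/C_2$, the total weight is thus at most $102$ with probability $0.99$. Hence $D\ge\varepsilon$ with probability at least $0.98$.

Use Poisson sampling of contexts at rate $4N$. By (2), the test has errors summing to at most $0.1$. The two laws of the data therefore have total variation distance at least $0.9$.

A heavy context receives Poisson$(4)$ samples. A light one receives Poisson$(\lambda)$ samples, where $\lambda=4C_2N\varepsilon/M$. We may assume $\lambda\le1$, since otherwise $N\varepsilon\ge cM$ and the claim holds. The lists of triples $(s,e,y)$ in different contexts are independent. Apart from the first context, which has the same law under both hypotheses, each list has law

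$$Q_h=\alpha H+(1-\alpha)G_h,$$

where $H$ and $G_h$ are the heavy and light laws. We bound $\sum(Q_0-Q_1)^2/(Q_0+Q_1)$ over two kinds of lists.

**Condition 1: some exogenous value is repeated.** These lists have probability at most $\lambda^2/(2K)$ under each $G_h$. Their contribution is at most the sum of $|G_0-G_1|$ over them, which is at most $\lambda^2/K$.

**Condition 2: the exogenous values are distinct.** Each sample now uses a different $\xi_{z,a}$. A given list of length $r$ has $G_h$-probability

$$\frac{\exp(-\lambda)\lambda^r}{r!\,K^r}\ \mathbb E_{t\sim\nu_h}\prod_{j=1}^rP_t(s_j,y_j).$$

The product is a polynomial in $t$ of degree at most $r$. For $r\le3$, the probability therefore does not depend on $h$. For $r\ge4$, the difference is at most $\lambda^r/(r!K^r)$, while the $H$-probability is at least $\exp(-4)2^{-r}/(r!K^r)$. There are at most $(4K)^r$ lists of length $r$. Their total contribution is at most

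$$\frac{\exp(4)}{\alpha}\sum_{r\ge4}\frac{(8\lambda^2)^r}{r!}\le\frac{C\lambda^8}{\alpha}.$$

The sum we have bounded dominates $\sum(\sqrt{Q_0}-\sqrt{Q_1})^2$. This squared Hellinger distance is subadditive over products, and it dominates the squared total variation distance. Hence

$$0.81\le M\Big(\frac{\lambda^2}{K}+\frac{C\lambda^8}{\alpha}\Big)\le C\Big(\frac{(N\varepsilon)^2}{KM}+\frac{(N\varepsilon)^8}{M^7}+\frac{N^7\varepsilon^8}{M^6}\Big).$$

One of the last three terms is at least a constant, which proves the theorem. ∎

### Proof of Theorem 4

Theorems 2 and 6 give the upper bound. For the lower bound, put

$$B_1=\min\Big\{\frac{\sqrt M}{\varepsilon^2},\frac{M^{1/2}K^{1/3}}\varepsilon\Big\},\qquad B_2=\min\Big\{\frac{\sqrt M}{\varepsilon^2},\frac{M^{1/4}K^{1/2}}\varepsilon\Big\},$$

and let $B_3$ be the minimum in Theorem 9.

By majority vote, $CN^*$ is $\delta$-sufficient for $\delta=1/1000$. In Theorem 8, $L$ is then constant and $\Lambda\ge\sqrt M$.

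If $k^{2/3}M\ge16L$, part 2 with $\theta=\max\{4\varepsilon,k^{-1/3}/2\}$ gives $N^*\ge cB_1$. Otherwise $K$ and $M$ are bounded, and part 1 gives the same conclusion. If $k\ge128L$, part 3 gives $N^*\ge cB_2$. Otherwise $K$ is bounded and $B_2\le CB_1$. Theorem 9 gives $N^*\ge cB_3$.

A geometric mean with weights $1/7$ and $6/7$ shows that

$$\min\{\sqrt M/\varepsilon^2,\,M^{7/8}/\varepsilon\}\le M^{23/28}/\varepsilon^{8/7}\le M^{6/7}/\varepsilon^{8/7}.$$

Consequently $\min\{\sqrt M/\varepsilon^2,F/\varepsilon\}\le B_1+B_2+B_3$. Since $F\le3\sqrt{KM}$, the minimum of $F/\varepsilon$ and the second summand of $N_0$ is at most $3B_3$. Therefore

$$\min\{N_0,F/\varepsilon\}\le B_1+B_2+4B_3\le CN^*.\qquad∎$$

### Proof of Theorem 11

**Upper bound for the DAG.** In this proof, $e_l$ denotes the true exogenous variable of $x_l$. Let $\mathcal W$ be a set of nodes with $l\notin\mathcal W$. Given any value of $e_l$, every assignment to $x_{\mathcal W}$ has probability at least $4^{-|\mathcal W|}$. To see this, expose the nodes in causal order. Every node other than $x_l$ takes either value with conditional probability at least $1/4$.

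Consider triples $(i,l,S)$ with $i,l\notin S$ and $|S|\le d$. Call such a triple *wrong* if $l\ne i$ or $S$ omits a parent of $x_i$. Put $r=4^{-2d}\varepsilon$.

**Condition 1: $l\ne i$.** Fix an assignment to $x_S$. For each $a\in[K]$, let $E_a^\pm$ be the event that this assignment occurs, $e_l=a$ and $x_i=\pm1$.

**Condition 2: $l=i$ and $S$ omits a parent $x_j$.** For some values of the other parents, switching $x_j$ changes $f_i$ on a set $\mathcal B$ of exogenous values with probability at least $\varepsilon$. Extend those parent values to the remaining nodes of $S$. For $a\in\mathcal B$, let $E_a^\pm$ be the event that this assignment occurs, $e_i=a$ and $x_j=\pm1$.

In both conditions, the events of a pair have the same $(e_l,x_S)$ and opposite $x_i$. Each has probability at least $4^{-2d}\mathbb P(e_l=a)$, and these bounds sum over $a$ to at least $r$. By Lemma 5, a wrong triple is consistent on $2N$ samples with probability at most

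$$\exp(-N/3)+\exp\big(-\tfrac1{24}\min\{Nr,(Nr)^2/K\}\big).$$

There are at most $(d+1)n^{d+2}$ triples. For $N\ge C_d(\ln n+\sqrt{K\ln n})/\varepsilon$, no wrong triple is consistent with probability at least $2/3$.

On this event, Algorithm 2 is correct by induction. An unmatched $e_l$ has $l\notin\mathcal A$, so $l\notin S$. The chosen triple therefore has $l=i$ and contains all parents of $x_i$. Minimality makes $S$ exactly the parent set. A valid choice always exists, namely a source of the remaining graph.

**Upper bound without exogenous variables.** This is the usual argument for PC. Every assignment to at most $d+2$ nodes has probability at least $4^{-d-2}$. Bounding mutual information by $\chi^2$ divergence gives

$$I(x_i;x_j\mid x_S)\le C_d\max_{x_S}\mathrm{Cov}(x_i,x_j\mid x_S)^2.$$

In $\mathcal F$, the largest absolute covariance is thus zero under d-separation and at least $c_d\varepsilon$ otherwise. By Hoeffding's inequality, $C_d\varepsilon^{-2}\ln n$ samples estimate all marginals on at most $d+2$ nodes accurately enough to distinguish these cases.

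Two nonadjacent nodes are separated by the parents of one of them, so these decisions give the skeleton. An unshielded triple is a V-structure exactly when its middle node is absent from a separating set of its endpoints. This determines the CPDAG.

**Reduction to two nodes.** Put $m=\lfloor n/2\rfloor$, $\delta=1/m$ and $L=\ln m$. Suppose a learner succeeds on $\mathcal F$ with $N$ samples. Take two classes of two-node models that satisfy the conditions of $\mathcal F$ and require different outputs. We claim that $N$ is $\delta$-sufficient for them.

Otherwise there are priors for which every test has errors summing to more than $\delta$. Form $m$ disjoint pairs, leaving any extra node isolated and fair. For each pair independently, choose a prior by a fair coin and draw a model from it. The resulting network lies in $\mathcal F$. The posterior factors over the pairs, so every learner succeeds with probability at most $(1-\delta/2)^m<2/3$. This is a contradiction.

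**Lower bound for the CPDAG.** Apply the reduction to the regular instances with $M=1$, where the root $s$ is its own exogenous variable. In an alternative instance, switching $s$ changes $\mathbb P(y=1\mid s)$ by $D\ge\varepsilon$. Pinsker's inequality gives $I(s;y)\ge\varepsilon^2/2$, so these models satisfy the conditions of $\mathcal F$.

Parts 1 and 3 of Theorem 8 now give the lower bound in part 2. When $k<128L$, part 1 of that theorem suffices alone. We also obtain $N\ge L$.

For part 3, compare two independent fair signs with two fair signs of correlation $\varepsilon$. The latter is generated with $K=3$ by the alternative instance in part 1 of Theorem 8. The divergence per sample is $-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$. By (1), $N\varepsilon^2\ge L-\ln2$.

**Lower bound for the DAG.** For $K\le L/\varepsilon^2$, the CPDAG bound suffices. Let $K>L/\varepsilon^2$. We may assume $N\le K/16$, since otherwise $N\ge\sqrt{KL}/(16\varepsilon)$. We compare $x_1\to x_2$ with $x_2\to x_1$.

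For each of the two nodes, give every exogenous value an independent fair sign and an independent fair type. A carrier has weight $8\varepsilon/K$ and a decoy has weight $1/K$. The root outputs the sign of its exogenous value. The child does the same on decoys, and copies the root on carriers.

Except with probability $6\exp(-K/200)\le\delta$, each node has at least $K/5$ decoys of each sign and at most $3K/5$ decoys. Each total weight then lies in $[2/5,4/5]$. All conditional probabilities are at least $1/4$, and the effect of the parent is at least $4\varepsilon$. By Pinsker's inequality, the model satisfies the conditions of $\mathcal F$.

Generate a separate exogenous sequence for each node by Poisson sampling at rate $16N$. Pair their first $N$ entries, or as many as are available, and generate the endogenous values. By the reduction and (2), some test for the orientation has errors summing to at most $7\delta$.

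Put $\lambda=16N/K\le1$. Let $E$ be the event that no carrier occurs twice in its sequence. Then

$$\mathbb P(E)\ge\big(1-(8\varepsilon\lambda)^2/4\big)^{2K}\ge\exp(-64K\varepsilon^2\lambda^2).$$

Given $E$, the expected number of entries with a repeated value is at most $2K\lambda^2$. With conditional probability at least $1/2$, there are at most $4K\lambda^2$ such entries.

Condition on $E$ and on sequences satisfying this bound. This information has the same law under both orientations. The values seen once are independently carriers, with a common probability $q\le24\varepsilon$.

Let $T_i$ be the set of samples whose value of $e_i$ occurs only once in its sequence. Let $\zeta_t$ be the product $x_1x_2$ in sample $t$. Take as reference the law in which both nodes always output the signs of their exogenous values. Under it, the $\zeta_t$ with $t\in T_1\cup T_2$ are independent fair signs, because each involves a sign used in no other sample. The two orientations have densities

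$$\prod_{t\in T_2}(1+q\zeta_t)\qquad\text{and}\qquad\prod_{t\in T_1}(1+q\zeta_t)$$

with respect to this law. Their divergence is at most $q^2|T_1\triangle T_2|\le4Kq^2\lambda^2$. By (1),

$$7\delta\ge\tfrac14\exp(-CK\varepsilon^2\lambda^2).$$

Since $L-\ln28\ge L/2$ and $\lambda=16N/K$, we obtain $N\ge c\sqrt{KL}/\varepsilon$. ∎

### Proof of Theorem 12

**Part 1.** Keep $r=4^{-2d}\varepsilon$, so that $\eta\le r/4$. In Algorithm 2, now call a triple consistent if some function of $(e_l',x_S)$ predicts $x_i$ with empirical error at most $r/2$.

For a wrong triple, every function of $(e_l,x_S)$ errs on one event of each pair $E_a^\pm$ constructed above. Its error is therefore at least $r$. With $e_l'$ in place of $e_l$, the error is at least $3r/4$. The true equation, evaluated at $e_i'$, has error at most $r/4$.

Each triple has at most $2^{K2^d}$ functions. By Chernoff's bound, each relevant empirical error falls on the wrong side of $r/2$ with probability at most $\exp(-cNr)$. For $N\ge C_d(K+\ln n)/\varepsilon$, a union bound shows that, with probability at least $2/3$, all true triples are consistent and no wrong triple is. The earlier induction then applies.

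**Part 2.** Let the root be a fair sign equal to its exogenous variable. In the null pair, the second node is an independent copy of this mechanism. In the alternative pair, the exogenous variable of the child equals $*$ with probability $\varepsilon$ and is a fair sign otherwise. The child copies the root on $*$, and outputs that sign otherwise.

Set $e_i'=x_i$ for every node. Then $\mathbb P(e_i'\ne e_i)\le\varepsilon$, but $\mathbf e'$ adds nothing to $\mathbf x$. The lower bound in part 3 of Theorem 11 therefore applies. Reversing an edge leaves the law of $(\mathbf x,\mathbf e')$ unchanged, so the DAG is not identifiable. ∎
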